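# Vertex covers on bipartite graphs beyond half-integrality: cut-rank and branch-and-cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Pia and Zambelli proved that doubling some columns of a totally unimodular matrix with two nonzero entries per row gives a matrix of cut-rank at most 1. We determine all sets of positive integer column multipliers for which the cut-rank stays bounded. They are the subsets of the pairs $\{a,2a\}$. For every other set, already for $\{1,3\}$, the worst-case cut-rank is at least linear in the number of columns. We also construct mixed-integer vertex cover problems on bipartite graphs with $n$ nodes, maximum degree 3 and data in $\frac13\mathbb Z$, for which every branch-and-cut proof of the exact optimal value has size $2^{\Omega(n)}$. Here branching and cutting may use arbitrary disjunctions on the integer variables, and size counts leaves and terms of disjunctions. These problems can be solved by one network flow computation of linear size, and with half-integral data $n$ split cuts would suffice.

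**Keywords:** Totally unimodular matrices, cut-rank, mixed-integer vertex covers, branch-and-cut.

## 1 Introduction

The *Chvátal closure* of a polyhedron $P$ consists of the points of $P$ that satisfy $\pi^\top x\le\lfloor\beta\rfloor$ whenever $\pi$ is integral and $\pi^\top x\le\beta$ is valid for $P$. We write $P^{(r)}$ for the result of $r$ applications of this operation. The *cut-rank*, or *strong Chvátal rank*, of an integral matrix $A$ is the least $r$ such that $P^{(r)}$ is the integer hull of
$$P=\{x: b\le Ax\le d,\ l\le x\le u\}$$
for all integral $b,d,l,u$.

Let $M$ be totally unimodular with two nonzero entries per row. Extending a result of Conforti, Gerards and Zambelli [5], Del Pia and Zambelli [12] showed that multiplying some columns of $M$ by 2 gives a matrix of cut-rank at most 1. Their motivation was the problem
$$\min\{c^\top x: Mx\ge b,\ l\le x\le u,\ x_i\in\mathbb Z\ (i\in I)\}.\tag{1}$$
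If $kb,kl,ku$ are integral, rescaling the continuous variables turns (1) into a problem with integral right-hand sides, in which the columns in $I$ are multiplied by $k$. Thus, for $k=2$, one round of cuts gives the convex hull. These cuts are associated with paths.

The algorithms for (1) do not distinguish the denominator 2 from the others. The extended formulation of Conforti, Di Summa, Eisenbrand and Wolsey [4] reduces (1) to one flow computation in a network $O(k)$ times larger than the instance. Zambelli [21] has recently given a strongly polynomial algorithm for arbitrary data. One might therefore expect the cut-rank to be bounded by a function of $k$. Our first result shows that this fails for every $k\ge3$.

For a nonempty set $S$ of positive integers, consider the matrices with at most $n$ columns obtained from such an $M$ by multiplying each column by an element of $S$. Let $\rho_S(n)$ be their largest cut-rank. In all our statements, $\delta>0$ is an absolute constant and $n$ exceeds an absolute constant. We make no attempt to optimize either.

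**Theorem 1.** *If $S\subseteq\{a,2a\}$ for some positive integer $a$, then $\rho_S(n)\le2$. Otherwise $\rho_S(n)\ge\delta n$.*

The lower bound comes from very simple covering problems. For $n=24\cdot2^s$ we construct a bipartite graph $H_n=(N,E)$ with $n$ nodes and maximum degree 3. Let $I$ be its set of leaves, and let $L=N\setminus I$. For an integer $k\ge3$, let $P_k$ be the polytope defined by
$$\begin{array}{rcll}
x_v+x_w&\ge&3& vw\in E,\ v,w\in L,\\
x_v+kx_i&\ge&3& vi\in E,\ i\in I,\\
3-\deg(v)\ \le\ x_v&\le&3& v\in L,\\
0\ \le\ x_i&\le&1& i\in I,
\end{array}\tag{2}$$
and consider the problem
$$\mathrm{OPT}=\min\{\mathbf 1^\top x: x\in P_k,\ x_I\text{ integral}\}.\tag{3}$$
We shall see that $\mathrm{OPT}=11n/8$, and that this value is attained by integral points. For $k=3$, dividing the variables in $L$ by 3 gives the ordinary constraint $x_v+x_w\ge1$ on every edge. The leaves are then binary, and the nodes of degree two have lower bound $1/3$.

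**Theorem 2.** *For every $k\ge3$ and $r\le\delta n$, the polytope $P_k^{(r)}$ contains a point $x$ with $\mathbf 1^\top x\le\mathrm{OPT}-\delta n$.*

So a constant-factor gap survives linearly many rounds of Chvátal cuts, even though these cuts treat all variables as integer.

Large rank does not rule out a short proof of optimality. Our second main result bounds the size of such proofs for the mixed-integer problem (3). We use a model similar to that of [1].

A *disjunction* is a finite family of polyhedra in $\mathbb R^I$, called *terms*, whose union contains $x_I$ for every feasible solution $x$. In a *branch-and-cut tree*, each node carries a system of inequalities, and each node other than a leaf uses a disjunction in one of two ways.

- It *branches*: there is one child for each term, obtained by adding the inequalities of that term.
- It *cuts*: there is one child, obtained by adding an inequality that, for each term, is implied by the current system together with that term.

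Inequalities of the root and of terms have *rank* 0. The rank of a cut is the least $\rho\ge1$ for which these implications need only inequalities of rank less than $\rho$. The *size* of the tree is its number of leaves plus the sum, over all cuts, of the number of terms used. The *bound* of the tree is the least linear programming value of a leaf. The model includes split, Gomory mixed-integer, lift-and-project and multi-row disjunctive cuts, with no restriction on coefficients.

Call $\alpha^\top x\ge\beta$ *narrow* if $\alpha_v>0$ for fewer than half of the nodes $v\in L$. We allow the root to contain, besides (2), any finite number of narrow inequalities satisfied by all optimal solutions. They do not count towards the size. In particular, valid inequalities involving fewer than half of the continuous variables are free, and so is $\mathbf 1^\top x\le\mathrm{OPT}$.

**Theorem 3.** *Let $k\ge3$. If a branch-and-cut tree for (3) has size at most $2^{\delta n}$, and all its cuts have rank at most $r$, then its bound is at most*
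$$\mathrm{OPT}-\frac{\delta n}{r+1}.$$

**Corollary 1.** *Let $k\ge3$.*

*(i) Every branch-and-cut tree for (3) with bound $\mathrm{OPT}$ has size greater than $2^{\delta n}$, whatever the rank of its cuts.*

*(ii) For $\varepsilon>0$, every such tree with bound at least $\mathrm{OPT}-\varepsilon$ has size at least $\min\{2^{\delta n},\delta n/\varepsilon\}$.*

*(iii) At least $\delta n-1$ rounds of split cuts on the variables $x_I$ are needed to obtain the convex hull of the feasible solutions of (3).*

Complete enumeration has size $2^{n/4}$, so (i) is best possible up to the value of $\delta$. In contrast, every feasible half-integral instance of (1) with $n$ variables is solved by $n$ split cuts of rank 1, without branching (Observation 1).

Part (i) concerns exact proofs. For a fixed positive tolerance, Theorem 3 gives the alternative between exponential size and cuts of linear rank. We do not know whether exponential size is necessary in that case. We also prove no exponential size bound for disjunctions that involve the variables in $L$.

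Work on cut-rank since [12] has concentrated on matrices of cut-rank 1; see [11], and Del Pia's recent disproof of the Gerards–Schrijver conjecture [10]. For general denominators, Conforti, Wolsey and Zambelli [6] describe the convex hull of (1) on special graphs. Dey [13] proved a logarithmic lower bound on the split rank of mixing inequalities, which arise from a special case of (1), but there the denominator grows with the dimension.

Superpolynomial lower bounds for split cuts and for general branching on pure integer programs were obtained by monotone interpolation [9, 16]. The bound of [16] is $2^{\Omega(n^{1/6-\varepsilon})}$. Exponential bounds for general branching without cuts are known for some compact mixed-integer formulations [8], including lot-sizing [14]. Theorem 3 allows cuts, and applies to problems with a totally unimodular extended formulation of linear size.

The proof of Theorem 2 follows the inductive method of Chvátal, Cook and Hartmann [3], which was combined with expansion in [2]. Separate treatment of normals with large and small support appears in [15]. The proof of Theorem 3 is in the spirit of lower bounds for monotone computation and dynamic programming [18, 19].

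A graph is an *$h$-expander* if every set $X$ of at most half of its nodes is left by at least $h|X|$ edges. Our construction relies on the following theorem.

**Theorem 4** (Marcus, Spielman and Srivastava [20]). *For every $s\ge0$ there is a graph, obtained from $K_{3,3}$ by $s$ successive 2-lifts, whose second largest adjacency eigenvalue is at most $2\sqrt2$.*

Since $(3-2\sqrt2)/2>1/12$, such a graph is a $\frac1{12}$-expander (see [17]).

In Section 2 we construct $H_n$ and a large family of optimal solutions. Theorems 1 and 2 are proved in Section 3, and Theorem 3 and Corollary 1 in Section 4.

## 2 The graphs

### 2.1 Construction

Let $\Gamma$ be a graph as in Theorem 4. It has $m=3\cdot2^s$ nodes on each side. We call the nodes of one side *horizontal lines*, those of the other side *vertical lines*, and the edges *cells*. Since $\Gamma$ covers $K_{3,3}$, the lines of each side fall into classes $1,2,3$ so that each line has exactly one neighbor of each class. A cell has *type* $(i,j)$ if its horizontal line has class $i$ and its vertical line has class $j$.

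Let $I$ be the set of lines, and let $L$ contain two nodes $u_c,v_c$ for each cell $c$. The edges of $H=H_n$ are arranged in three *layers*, and each edge has a *height*.

1. For each horizontal line $\ell$, with cells $c_1,c_2,c_3$ of types $(i,1),(i,2),(i,3)$, layer 1 contains $v_{c_1}u_{c_2}$, $v_{c_2}u_{c_3}$, $v_{c_3}\ell$, of heights $11,10,9$.
2. For each cell $c$ of type $(i,j)$, layer 2 contains $u_cv_c$, of height $2+i+j$.
3. For each vertical line $\ell$, with cells $c_1,c_2,c_3$ of types $(1,j),(2,j),(3,j)$, layer 3 contains $\ell u_{c_1}$, $v_{c_1}u_{c_2}$, $v_{c_2}u_{c_3}$, of heights $3,2,1$.

Thus $|L|=6m$, $|I|=2m$, $n=8m$ and $|E|=9m$. The graph is bipartite. One class $U$ consists of the nodes $u_c$ and the horizontal lines, and $V=N\setminus U$ is the other.

Each node of $L$ meets one edge of each layer, with $2m$ exceptions. If $j=1$ then $u_c$ misses layer 1, and if $i=3$ then $v_c$ misses layer 3. Assign height 12 to the first kind of missing edge and height 0 to the second. For a cell of type $(i,j)$, the heights in the three layers are then
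$$(13-j,\ 2+i+j,\ 4-i)\ \text{ at }u_c,\qquad(12-j,\ 2+i+j,\ 3-i)\ \text{ at }v_c.$$
We will use two consequences of these formulas.

**(H1)** At each node of $L$, the heights decrease strictly from layer 1 to layer 3.

**(H2)** If $uv$ is an edge of layer $t$, with $u\in U\cap L$ and $v\in V\cap L$, then in each of the other two layers the height at $u$ exceeds the height at $v$ by one.

Let $G=H[L]$. This graph has $7m$ edges.

**Lemma 1.** *$G$ is an $h$-expander for $h=1/222$.*

*Proof.* The six nodes belonging to the cells of a line form a path in $G$. Every node lies on two of these paths, and every edge on at most two. Let $X\subseteq L$. Let $A$ be the set of lines whose path lies in $X$, let $B$ be the set of lines whose path avoids $X$, and let $q$ be the number of other lines. At least $q/2$ edges of $G$ leave $X$.

No edge of $\Gamma$ joins $A$ to $B$, so the expansion of $\Gamma$ gives $\min\{|A|,|B|\}\le36q$. Counting incidences of nodes with paths gives $|X|\le3(|A|+q)$ and $|L\setminus X|\le3(|B|+q)$. Hence $\min\{|X|,|L\setminus X|\}\le111q$. □

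### 2.2 Optimal solutions

Let $z\in\mathbb R^E$. For $w\in L$, let $z^t_w$ be the value of $z$ on the edge of layer $t$ at $w$. If that edge is missing, put $z^t_w=1$ for $w\in U$ and $z^t_w=0$ for $w\in V$. Define $x(z)\in\mathbb R^N$ by
$$x_w(z)=\begin{cases}
z_w^1+z_w^2+z_w^3& w\in U\cap L,\\
3-z_w^1-z_w^2-z_w^3& w\in V\cap L,\\
z_e& w\in U\cap I,\ w\in e,\\
1-z_e& w\in V\cap I,\ w\in e.
\end{cases}$$
This decomposition into layers comes from the extended formulations of [4, 12].

Write $\chi^X$ for the incidence vector of $X$. For an edge $e=uv$ with $u\in U$ and $v\in V$, let $d_e=\chi^{\{u\}}-\chi^{\{v\}}$. Then $x(0)$ is integral, and
$$x(z)=x(0)+\sum_{e\in E}z_ed_e,\qquad \mathbf 1^\top x(z)=\mathbf 1^\top x(0)=11m.\tag{4}$$

Two edges are *close* if some edge of $H$ shares an endnode with each of them. Let $\prec$ be the transitive closure of the relation "$e$ is close to $f$ and has smaller height". Let $B(e)$ be the set of edges comparable with $e$, including $e$. Degrees are at most 3 and chains have at most 11 elements, so there is an absolute constant $K$ with
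$$|B(e)|\le K\qquad(e\in E).$$
A vector $z\in[0,1]^E$ is *monotone* if $z_e\le z_f$ whenever $e\prec f$. Let $\mathcal Z$ be the set of monotone $0/1$ vectors.

**Lemma 2.** *Let $k\ge3$. If $z$ is monotone, then $x(z)\in P_k$. Moreover $\mathrm{OPT}=11m$, so $x(z)$ is an integral optimal solution of (3) for every $z\in\mathcal Z$.*

*Proof.* Let $x=x(z)$. The bounds in (2) hold because $z\in[0,1]^E$. For an edge $uv$ of $G$ in layer $t$, with $u\in U$,
$$x_u+x_v-3=\sum_{t'\ne t}(z_u^{t'}-z_v^{t'}).\tag{5}$$
For an edge $v\ell$ with $\ell$ horizontal, and an edge $u\ell'$ with $\ell'$ vertical, the assumption $k\ge3$ gives
$$\begin{aligned}
x_v+kx_\ell-3&\ge(z_v^1-z_v^2)+(z_v^1-z_v^3),\\
x_u+kx_{\ell'}-3&\ge(z_u^1-z_u^3)+(z_u^2-z_u^3).
\end{aligned}\tag{6}$$
By (H1), (H2), monotonicity and the values given to missing edges, every difference on the right of (5) and (6) is nonnegative. Thus $x\in P_k$.

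By (4), it remains to show that $\mathrm{OPT}\ge11m$. Let $x$ be feasible for (3), and write $\langle a\rangle=\min\{1,\max\{0,a\}\}$. For $w\in L$ put
$$\xi_w^t=\langle x_w-t+1\rangle\ \ (w\in U),\qquad \xi_w^t=\langle x_w+t-3\rangle\ \ (w\in V).$$
Then $x_w=\xi_w^1+\xi_w^2+\xi_w^3$, and we have the following inequalities.

- For an edge $uv$ of $G$ in layer $t$, we have $\xi_u^t+\xi_v^t\ge1$, since the two arguments sum to at least 1.
- For an edge $w\ell$ in layer $t$ with $\ell\in I$, we have $\xi_w^t+x_\ell\ge1$, since $x_\ell=1$ or $x_w=3$.
- If $w$ misses layer $t$, then $\xi_w^t=\langle x_w\rangle\ge1$.

Their sum is $\mathbf 1^\top x\ge9m+2m$. □

The inequalities (6) are the only place where we need $k\ge3$.

## 3 Cut-rank

We will subtract from an optimal point $x(z)$ a small amount at each node of a large set $W$. By (4), this deficit can be moved to another set by adding a flow to $z$, without changing the resulting point. This lets us keep the deficit away from the edges that we round.

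### 3.1 Proof of Theorem 2

Call $W\subseteq L$ a *core* if $|W|\ge\frac34|L|$ and $G[W]$ is an $(h/2)$-expander. The next lemma is a standard property of expanders.

**Lemma 3.** *There is an absolute constant $\varepsilon_0>0$ such that every $Y\subseteq L$ with $|Y|\le\varepsilon_0n$ is disjoint from some core.*

*Proof.* Let $X\subseteq L\setminus Y$ be a largest set such that $|X|\le|L|/2$ and at most $h|X|/2$ edges of $G-Y$ leave $X$. By Lemma 1, $h|X|\le h|X|/2+3|Y|$, so $|X|\le6|Y|/h$. Let $W=L\setminus(X\cup Y)$. For small $\varepsilon_0$ we have $|W|\ge\frac34|L|$.

Suppose that fewer than $h|X'|/2$ edges of $G[W]$ leave a set $X'\subseteq W$ with $|X'|\le|W|/2$. The same computation gives $|X'|\le6|X\cup Y|/h$. For small $\varepsilon_0$ we then have $|X\cup X'|\le|L|/2$, and $X\cup X'$ contradicts the choice of $X$. □

Put
$$\gamma=\frac1{100},\qquad D=\left\lfloor\frac{\gamma h|L|}8\right\rfloor,\qquad\omega_X=\frac D{|X|}\chi^X\quad(\emptyset\ne X\subseteq L).$$

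**Lemma 4.** *For any cores $W,W'$ there is $\varphi\in[-\gamma,\gamma]^E$, supported on the edges of $G[W]$ and $G[W']$, such that $\sum_e\varphi_ed_e=\omega_{W'}-\omega_W$.*

*Proof.* Let $X=W\cap W'$, so that $|X|\ge|L|/2$. The vector $\omega_X-\omega_W$ is supported on $W$, has sum zero, and has entries of absolute value at most $2D/|L|\le\gamma h/4$. Give each edge of $G[W]$ capacity $\gamma/2$ in both directions. A set $X'\subseteq W$ with $|X'|\le|W|/2$ has net demand at most $\gamma h|X'|/4$ in absolute value, and its cut has at least this capacity. By the max-flow min-cut theorem, the demand can be routed. Route $\omega_{W'}-\omega_X$ in $G[W']$ in the same way, and add the two flows. □

Let $z^\circ_e$ be the height of $e$ divided by 12. Given $z$, call $e$ *fixed* if $z_e\in\{0,1\}$, and *loose* if $|z_e-z^\circ_e|\le\gamma$. A *state* is a triple $(T,z,W)$, where $T\subseteq E$, $z$ is monotone, $W$ is a core, and the following hold.

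(a) Every edge is fixed or loose, and $z_e=z^\circ_e$ for every loose edge $e\notin T$.

(b) Every fixed edge belongs to $B(e)$ for some $e\in T$.

(c) No fixed edge has an endnode in $W$.

The *point* of the state is $p=x(z)-\omega_W$.

The values of $z^\circ$ lie in $[\frac1{12},\frac{11}{12}]$, and they differ by at least $\frac1{12}>4\gamma$ on distinct comparable edges. Hence:

$(*)$ In a state, $z$ remains monotone if each loose edge $e$ is given an arbitrary value within $2\gamma$ of $z_e^\circ$.

**Claim 1.** *The point of every state belongs to $P_k$.*

*Proof of Claim.* By Lemma 2, $x(z)\in P_k$. The entries of $\omega_W$ lie in $[0,\gamma]$. So it suffices to show that, for $w\in W$, the lower bound on $x_w$ and the edge constraints at $w$ have slack at least $2\gamma$ at $x(z)$.

All edges at $w$ are loose. The slack of the lower bound is a sum of terms $z_e$ or $1-z_e$ over these edges, so it is at least $\frac1{12}-\gamma$. Since $w$ misses at most one layer, the expression (5) or (6) for an edge at $w$ contains a difference that involves a loose edge. The other term of this difference belongs to a loose edge of different height, or equals 0 or 1. The difference is nonnegative, so it is at least $\frac1{12}-2\gamma>2\gamma$. This proves the claim.

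Let $r_0=\lfloor\varepsilon_0n/(200K)\rfloor$.

**Claim 2.** *Let $(T,z,W)$ be a state with point $p$ and $|T|\le100(r_0-1)$. For every $\pi\in\mathbb Z^N$ there is a state $(T',z',W')$, with point $p'$, such that $|T'|\le|T|+100$ and $\pi^\top p'\ge\lceil\pi^\top p\rceil$.*

*Proof of Claim.* Let $a_e=\pi^\top d_e\in\mathbb Z$, and let $A$ be the set of loose edges with $a_e\ne0$.

*Case 1: $|A\setminus T|\ge100$.* Add 100 edges of $A\setminus T$ to $T$. On each of them, change $z_e$ by $\gamma$ in the direction of the sign of $a_e$. Keep $W$. By $(*)$ this gives a state, and $\pi^\top p'\ge\pi^\top p+1$.

*Case 2: $|A\setminus T|<100$.* Let $T'=T\cup A$. The edges of $\bigcup_{e\in T'}B(e)$ have at most $2K|T'|\le\varepsilon_0n$ endnodes. By Lemma 3, some core $W'$ avoids all of them. All edges of $G[W]$ and $G[W']$ are loose. Take $\varphi$ from Lemma 4, and let $\bar z=z+\varphi$. By $(*)$ the vector $\bar z$ is monotone, and
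$$p=x(\bar z)-\omega_{W'}.$$

For $\theta\in(0,1)$ let $A_\theta=\{e\in A:\bar z_e>\theta\}$. The average of $\sum_{e\in A_\theta}a_e$ over $\theta$ is $\sum_{e\in A}a_e\bar z_e$. Choose $\theta$ for which the sum is at least its average, and define
$$z'_f=\begin{cases}
1& f\succeq e\text{ for some }e\in A_\theta,\\
0& f\preceq e\text{ for some }e\in A\setminus A_\theta,\\
z_f&\text{otherwise.}
\end{cases}$$
In the first case $\bar z_f>\theta$, and in the second $\bar z_f\le\theta$. So the two cases are disjoint, and fixed edges keep their values. Setting an upward closed set to 1 and a disjoint downward closed set to 0 preserves monotonicity. It follows that $(T',z',W')$ is a state.

If $e\notin A$, then $a_e=0$ or $z'_e=\bar z_e\in\{0,1\}$. By (4) and the choice of $\theta$, the number $\pi^\top x(z')$ is therefore an integer, and it is at least $\pi^\top x(\bar z)$.

Every edge of $G[W']$ is loose for $z$ and lies outside $A$, so it has $a_e=0$. As $G[W']$ is connected, $\pi$ is constant on $W'$, and $\pi^\top\omega_{W'}$ is an integer. Hence $\pi^\top p'$ is an integer that is at least $\pi^\top p$. This proves the claim.

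We now show, by induction on $r\le r_0$, that the point $p$ of any state with $|T|\le100(r_0-r)$ lies in $P_k^{(r)}$. For $r=0$ this is Claim 1. Let $r\ge1$, and let $\pi^\top x\le\beta$ be valid for $P_k^{(r-1)}$, with $\pi$ integral. By induction, both $p$ and the point $p'$ of Claim 2 lie in $P_k^{(r-1)}$. Thus $\lceil\pi^\top p\rceil\le\pi^\top p'\le\beta$, which gives $\pi^\top p\le\lfloor\beta\rfloor$.

In particular, the point of the state $(\emptyset,z^\circ,L)$ lies in $P_k^{(r_0)}$. Its value is $\mathrm{OPT}-D$. Both $r_0$ and $D$ are linear in $n$, and the theorem follows. □

### 3.2 General multipliers

*Proof of Theorem 1.* Suppose $S\subseteq\{a,2a\}$. Each matrix under consideration has the form $aA$, where $A$ has cut-rank at most 1 by [12, Corollary 2]. The Chvátal closure of $\{x:b\le aAx\le d,\ l\le x\le u\}$ is contained in
$$\{x:\lceil b/a\rceil\le Ax\le\lfloor d/a\rfloor,\ l\le x\le u\},$$
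which has the same integral points. A second round therefore gives the integer hull.

Otherwise $S$ contains elements $a<a'$ with $a'\ne2a$. Write $a/a'=j/k$ in lowest terms. Then $k\ge3$. Attach a new leaf $i'$ to each node $i\in I$ of $H$. The resulting graph is bipartite, so its edge-node incidence matrix is totally unimodular. Multiply the old columns by $a$ and the new ones by $a'$. Let $Q$ be defined by the bounds in (2) for the nodes of $L$, together with
$$\begin{array}{ll}
ay_v+ay_w\ge3a& vw\in E,\\
ay_i+a'y_{i'}=0,\quad0\le y_i\le k,\quad-j\le y_{i'}\le0\quad& i\in I.
\end{array}$$
After adding redundant upper bounds on the rows, this system has the form required in the definition of cut-rank.

We have $Q=\Phi(P_k)$, where $\Phi$ is the injective linear map given by $y_L=x_L$, $y_i=kx_i$, $y_{i'}=-jx_i$. Since $\gcd(j,k)=1$, the vector $\Phi(x)$ is integral exactly when $x$ is. Thus $\Phi$ maps the integer hull of $P_k$ onto that of $Q$. Also $\Phi^\top\pi$ is integral whenever $\pi$ is, so $\Phi(P_k^{(r)})\subseteq Q^{(r)}$ by induction on $r$.

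By Theorem 2, our matrix has cut-rank at least $8\delta m$. It has $10m$ columns. Given a bound on the number of columns, we take the largest admissible $m=3\cdot2^s$ and decrease $\delta$. □

## 4 Branch-and-cut

For $\alpha\in\mathbb R^N$, let $\operatorname{med}(\alpha)$ be the $(|L|/2)$-th largest of the numbers $\alpha_v$, $v\in L$. At least half of these numbers are at least $\operatorname{med}(\alpha)$, and fewer than half exceed it. Narrow inequalities have median at most 0, while the objective has median 1. We show that a sum of inequalities can raise the median only if it has proportionate slack at almost all optimal solutions.

### 4.1 Sums of inequalities

The *fiber* of $z\in\mathcal Z$ is the set of points $x(z')$ with $z'\in\mathcal Z$ and $x_I(z')=x_I(z)$. A term of a disjunction contains either all of a fiber or none of it.

**Lemma 5.** *There is an absolute constant $\eta>0$ with the following property. Consider finitely many inequalities $\alpha_j^\top x\ge\beta_j$ and multipliers $\lambda_j\ge0$. Let*
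$$\alpha=\sum_j\lambda_j\alpha_j,\qquad\tau=\operatorname{med}(\alpha)-\sum_j\lambda_j\operatorname{med}(\alpha_j).$$
*There is an exceptional set of at most $2^{-\eta n}|\mathcal Z|$ elements of $\mathcal Z$ such that, if $z\in\mathcal Z$ is not exceptional and all the inequalities hold on its fiber, then*
$$\sum_j\lambda_j\big(\alpha_j^\top x(z)-\beta_j\big)\ge\eta n\tau.$$

*Proof.* We may assume $\tau>0$. For an edge $e$ of $G$, put
$$g_e^1=\sum_j\lambda_j\max\{\alpha_j^\top d_e,0\},\qquad g_e^0=\sum_j\lambda_j\max\{-\alpha_j^\top d_e,0\},\qquad g_e=g_e^0+g_e^1.$$

**Claim.** *At least $hm/5$ edges of $G$ have $g_e\ge h\tau/40$.*

*Proof of Claim.* Consider the level sets $X_{j,\theta}=\{v\in L:\alpha_{j,v}>\theta\}$ for $\theta\ge\operatorname{med}(\alpha_j)$. Each has fewer than $|L|/2$ nodes. For nonempty $X\subseteq L$ define
$$y_X=\sum_j\lambda_j\cdot\operatorname{length}\{\theta\ge\operatorname{med}(\alpha_j):X_{j,\theta}=X\}.$$
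For every edge $e$ of $G$,
$$\sum_{X:\ e\text{ leaves }X}y_X\le g_e.\tag{7}$$
For every $v\in L$,
$$\sum_{X\ni v}y_X=\sum_j\lambda_j\max\{\alpha_{j,v}-\operatorname{med}(\alpha_j),0\}\ge\alpha_v-\operatorname{med}(\alpha)+\tau.$$
This sum is at least $\tau$ for all $v$ in some set $L_0$ of $|L|/2$ nodes.

Select each $X$ independently with probability $\min\{1,y_X/\tau\}$. A node of $L_0$ lies in no selected set with probability at most $\exp(-1)<3/8$. By Markov's inequality, with probability at least $1/4$ the selected sets cover at least half of $L_0$.

In that event, adding selected sets one at a time produces a union with between $|L|/4$ and $3|L|/4$ nodes. By Lemma 1, at least $h|L|/4$ edges leave this union, and each of them leaves a selected set. Taking expectations and using (7), we obtain
$$\sum_{e\in E(G)}\min\{1,g_e/\tau\}\ge\frac{h|L|}{16}=\frac{15hm}{40}.$$
The edges with $g_e<h\tau/40$ contribute at most $7hm/40$, and every other edge contributes at most 1. This proves the claim.

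Each set $B(e)$ meets $B(f)$ for at most $K^2$ edges $f$. So we can choose a set $F$ of at least $hm/(5K^2)$ edges from the claim such that the sets $B(e)$, $e\in F$, are pairwise disjoint. For $e\in F$ choose $s_e\in\{0,1\}$ with $g_e^{s_e}\ge h\tau/80$. Call $e$ *free* in $z\in\mathcal Z$ if
$$z_e=s_e,\qquad z_f=1\ \text{ for all }f\succ e,\qquad z_f=0\ \text{ for all }f\prec e.$$

These conditions concern only $B(e)$. Imposing them on any element of $\mathcal Z$, and leaving the other coordinates unchanged, gives an element of $\mathcal Z$. Hence, for $z$ uniform in $\mathcal Z$, the edge $e$ is free with probability at least $2^{-K}$, conditionally on any values outside $B(e)$. The number of free edges of $F$ therefore stochastically dominates a binomial variable with parameters $|F|$ and $2^{-K}$.

Declare $z$ exceptional if fewer than $2^{-K-1}|F|$ edges of $F$ are free. By Chernoff's bound, this has probability at most $\exp(-2^{-K-3}|F|)$.

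Now let $z$ be as in the statement, and let $F'\subseteq F$ be its set of free edges. These edges are pairwise incomparable and have no endnode in $I$. Thus complementing $z$ on any subset of $F'$ gives a vector $z'\in\mathcal Z$ with $x(z')$ in the fiber of $z$. For a given $j$, complement exactly those coordinates that decrease $\alpha_j^\top x$. The $j$-th inequality still holds, so
$$\alpha_j^\top x(z)-\beta_j\ge\sum_{e\in F'}\max\{(2s_e-1)\alpha_j^\top d_e,\ 0\}.$$
Multiplying by $\lambda_j$ and summing gives
$$\sum_j\lambda_j\big(\alpha_j^\top x(z)-\beta_j\big)\ge\sum_{e\in F'}g_e^{s_e}\ge2^{-K-1}|F|\,\frac{h\tau}{80}.$$
Since $|F|\ge hn/(40K^2)$, a sufficiently small $\eta$ satisfies both requirements. □

### 4.2 Proof of Theorem 3

We take $\delta<\eta$. Consider a cut $\alpha^\top x\ge\beta$ and a term of its disjunction. If the term is consistent with the current inequalities of smaller rank, Farkas' lemma gives multipliers $\lambda_j>0$ with
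$$\alpha=\sum_j\lambda_j\alpha_j,\qquad\beta\le\sum_j\lambda_j\beta_j.\tag{8}$$
Here each $\alpha_j^\top x\ge\beta_j$ is an inequality of the term or a current inequality of smaller rank. Fix one such combination. We call it a *certificate*, and its inequalities the *premises*. For each feasible leaf, of value $\beta$, also fix a certificate for $\mathbf 1^\top x\ge\beta$ from the system of that leaf.

The number of certificates is at most the size of the tree, hence at most $2^{\delta n}$. By Lemma 5, some $z\in\mathcal Z$ is exceptional for none of them. Follow the tree from the root, choosing in every disjunction a term that contains $x_I(z)$. The fiber of $z$ consists of optimal solutions, so it satisfies the root system. It lies in all the chosen terms, so by induction it satisfies every inequality along the path. In particular the path ends in a feasible leaf.

For an inequality $\alpha^\top x\ge\beta$ of rank $\rho$ on this path, or in a chosen term, let $\sigma=\alpha^\top x(z)-\beta\ge0$. We prove by induction on $\rho$ that
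$$\eta n\operatorname{med}(\alpha)\le\rho\,\sigma.\tag{9}$$
Inequalities of rank 0 are narrow, so they satisfy (9). For a cut, take the certificate of the chosen term, and let $\sigma_j$ be the slacks of its premises. By (8), $\sum_j\lambda_j\sigma_j\le\sigma$. Lemma 5 and the induction hypothesis give
$$\eta n\operatorname{med}(\alpha)=\eta n\tau+\sum_j\lambda_j\,\eta n\operatorname{med}(\alpha_j)\le\sum_j\lambda_j\sigma_j+(\rho-1)\sum_j\lambda_j\sigma_j\le\rho\,\sigma.$$

The same computation applies to the certificate of the leaf, with $\rho=r+1$. There $\operatorname{med}(\mathbf 1)=1$ and $\sigma=\mathrm{OPT}-\beta$. Therefore $\beta\le\mathrm{OPT}-\eta n/(r+1)$. □

*Proof of Corollary 1.* If the largest rank in a tree is $r$, its size is at least $r+1$. So (i) and (ii) follow from Theorem 3.

For (iii), suppose that $r$ rounds suffice. The split closure of a rational polyhedron is defined by finitely many split cuts [7]. So there is a tree with bound $\mathrm{OPT}$ and without branching, whose cuts have two terms and rank at most $r$.

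Mark the certificate of its leaf. Whenever a marked certificate has premises of positive median, select one of them. It is a cut, and we mark its at most two certificates. Ranks decrease at each step, so fewer than $2^{r+1}$ certificates are marked. If $r+1\le\delta n$, some $z\in\mathcal Z$ is exceptional for none of them. Choose terms containing $x_I(z)$ as before.

The inequality $\mathbf 1^\top x\ge\mathrm{OPT}$ has positive median and is tight at $x(z)$. By (8) its premises are tight, so Lemma 5 gives $\tau\le0$. Hence some premise has positive median. The selected one is again tight and of positive median, and the certificate of its chosen term is marked. The argument can thus be repeated indefinitely, with strictly decreasing ranks. This is a contradiction. □

### 4.3 The half-integral case

We close by justifying the comparison made in the introduction. It is a direct consequence of [12].

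**Observation 1.** *If a feasible problem (1) has $n$ variables and half-integral $b,l,u$, then its optimal value is the bound of a tree without branching that uses at most $n$ split cuts, all of rank 1.*

*Proof.* Multiply the continuous variables by 2. Rounding a bound on an integer variable is a split cut of rank 1. With these bounds rounded, total unimodularity shows that the mixed-integer hull equals the integer hull. By [12, Corollary 1], it is described by the constraints and the $I$-path inequalities.

A nontrivial $I$-path inequality has the form $\sum_j\sigma_j\ge1$. Here the $\sigma_j$ are the slacks of the constraints along a path, together with a bound at an endnode outside $I$ if there is one, and the right-hand sides of these constraints have odd sum. Each continuous variable of the path occurs in exactly two consecutive constraints. So suitable signs give
$$\sum_j\pm\sigma_j=2\pi^\top x_I-(2\pi_0+1),$$
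with $\pi$ and $\pi_0$ integral. On both sides of the split $\pi^\top x_I\le\pi_0$ or $\pi^\top x_I\ge\pi_0+1$, this expression has absolute value at least 1. Thus $\sum_j\sigma_j\ge1$ is a split cut of rank 1. Finally, a basic optimal dual solution over the hull uses at most $n$ inequalities. □

## References

[1] A. Basu, M. Conforti, M. Di Summa, H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization, *Mathematical Programming* **198** (2023), 787–810.

[2] J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, T. Pitassi, Rank bounds and integrality gaps for cutting planes procedures, *Theory of Computing* **2** (2006), 65–90.

[3] V. Chvátal, W. Cook, M. Hartmann, On cutting-plane proofs in combinatorial optimization, *Linear Algebra and its Applications* **114/115** (1989), 455–499.

[4] M. Conforti, M. Di Summa, F. Eisenbrand, L.A. Wolsey, Network formulations of mixed-integer programs, *Mathematics of Operations Research* **34** (2009), 194–209.

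[5] M. Conforti, A.M.H. Gerards, G. Zambelli, Mixed-integer vertex covers on bipartite graphs, in *Proceedings of IPCO 2007*, LNCS 4513, Springer, 2007, 324–336.

[6] M. Conforti, L.A. Wolsey, G. Zambelli, Projecting an extended formulation for mixed-integer covers on bipartite graphs, *Mathematics of Operations Research* **35** (2010), 603–623.

[7] W. Cook, R. Kannan, A. Schrijver, Chvátal closures for mixed integer programming problems, *Mathematical Programming* **47** (1990), 155–174.

[8] D. Dadush, S. Tiwari, On the complexity of branching proofs, in *Proceedings of the 35th Computational Complexity Conference*, 2020.

[9] S. Dash, On the complexity of cutting-plane proofs using split cuts, *Operations Research Letters* **38** (2010), 109–114.

[10] A. Del Pia, The Gerards–Schrijver conjecture on the Edmonds–Johnson property is false, arXiv:2611.28580, 2026.

[11] A. Del Pia, A. Musitelli, G. Zambelli, On matrices with the Edmonds–Johnson property arising from bidirected graphs, *Journal of Combinatorial Theory, Series B* **130** (2018), 49–91.

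[12] A. Del Pia, G. Zambelli, Half-integral vertex covers on bipartite bidirected graphs: total dual integrality and cut-rank, *SIAM Journal on Discrete Mathematics* **23** (2009), 1281–1296. Statements are numbered as in the manuscript of May 2009.

[13] S.S. Dey, A note on the split rank of intersection cuts, *Mathematical Programming* **130** (2011), 107–124.

[14] S.S. Dey, P. Shah, Lower bound on size of branch-and-bound trees for solving lot-sizing problem, *Operations Research Letters* **50** (2022), 430–433.

[15] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, A. Wigderson, On the power and limitations of branch and cut, in *Proceedings of the 36th Computational Complexity Conference*, 2021.

[16] M. Gläser, M.E. Pfetsch, Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, arXiv:2308.04320, 2023.

[17] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, *Bulletin of the American Mathematical Society* **43** (2006), 439–561.

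[18] M. Jerrum, M. Snir, Some exact complexity results for straight-line computations over semirings, *Journal of the ACM* **29** (1982), 874–897.

[19] T. Korhonen, Lower bounds on dynamic programming for maximum weight independent set, in *Proceedings of ICALP 2021*.

[20] A.W. Marcus, D.A. Spielman, N. Srivastava, Interlacing families I: bipartite Ramanujan graphs of all degrees, *Annals of Mathematics* **182** (2015), 307–325.

[21] G. Zambelli, Mixed-integer dual network problems are solvable in strongly polynomial time, arXiv:2611.14045, 2026.
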